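# De-biased PCA without sparse loadings: Estimation and inference under a sparse inverse Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The de-biased sparse PCA of Janková and van de Geer assumes that the first loadings vector is sparse and that the inverse Hessian of the population risk is sparse. We ask what remains when the first assumption is dropped. Suppose only that each column of the inverse Hessian has at most $d$ non-zero entries. We show that the loadings vector, which may be completely dense, can be estimated in polynomial time at the rate $d\sqrt{\log p/n}$ in $\ell_2$-norm. This holds for $p\gg n$ with a bounded spectrum, and the rate is minimax optimal. If $d=o(n^{1/4}/\sqrt{\log p})$, de-biased estimators of the loadings and of the largest eigenvalue are asymptotically normal with the variances of fixed-dimensional PCA. Lower bounds show that the exponent $1/4$ cannot be improved for either target.

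## 1 Introduction

### 1.1 Background and problem

Let $X^1,\dots,X^n\in\mathbb R^p$ be i.i.d. with mean zero and covariance matrix $\Sigma_0$, where $p\ge n$. Let $\Lambda$ be the largest eigenvalue of $\Sigma_0$ and $u$ its unit eigenvector. The loadings vector $\beta_0=\sqrt\Lambda\,u$ minimizes the risk $\frac14\|\Sigma_0-\beta\beta^T\|_F^2$. The Hessian of this risk at $\beta_0$ and its inverse are
$$H_0=\Lambda I-\Sigma_0+2\beta_0\beta_0^T,\qquad \Theta_0=H_0^{-1}.$$

When the spectrum is bounded and $p\gg n$, ordinary PCA is inconsistent, and the usual remedy is to assume that $\beta_0$ is sparse [Johnstone and Lu, 2009]. Janková and van de Geer [2018] obtained confidence intervals for the entries of $\beta_0$ when both $\beta_0$ and the columns of $\Theta_0$ have $o(\sqrt n/\log p)$ non-zero entries. Under a stronger version of these conditions they also treated $\Lambda$.

In that work, sparsity of $\beta_0$ provides a consistent estimator, and sparsity of $\Theta_0$ serves only to remove its bias. We ask whether the first assumption is needed once the second is made.

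There are reasons to expect that it is. A dense spike of bounded size cannot be recovered from isotropic noise when $p\gg n$. Moreover, $H_0$ contains $\beta_0$ and $\Lambda$, so it seems that its structure can be used only after they have been estimated.

### 1.2 Outline of methodology, results and contributions

Let $d$ bound the number of non-zero entries in each column of $\Theta_0$. We assume no sparsity of $\beta_0$.

- **Estimation.** Theorem 1 gives a polynomial-time estimator with $\ell_2$-error of order $d\sqrt{\log p/n}$. For consistency, sparsity of $\beta_0$ is therefore redundant in the whole range considered by Janková and van de Geer.
- **Inference.** Theorem 2 gives linear expansions for de-biased estimators of $\beta_0$ and $\Lambda$, with remainders of order $d^2\log p/n$.
- **Optimality.** Theorem 3 shows that the estimation rate is optimal. It also shows that root-$n$ estimation of $\Lambda$, or of a single loading, is impossible when $d\gg n^{1/4}$.

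The method rests on one observation. If the Hessian is inverted at a wrong guess of $u$, the error is a matrix of small operator norm plus a sparse matrix of bounded Frobenius norm. It follows that $u$, however dense, is close to a vector with small $\ell_1$-norm in a dictionary computed from the data. Sparse PCA in that dictionary improves the guess, and we iterate.

### 1.3 Related literature

Minimax theory for sparse PCA [Vu and Lei, 2012; Cai et al., 2013], entrywise guarantees [Agterberg and Sulam, 2022] and recent algorithms for general covariance matrices [Kumar et al., 2026] assume a sparse eigenvector. Results for dense eigenvectors [Koltchinskii et al., 2020; Li et al., 2021; Agterberg, 2023] need a small effective rank, or a spike that grows with $p/n$. Neither type of result covers Example 1 below.

The closest estimation results concern sparse covariance matrices [Bickel and Levina, 2008; El Karoui, 2008] and sparse precision matrices [Cai et al., 2011, 2016]. They give operator norm consistency, and hence dense eigenvectors too. Here neither $\Sigma_0$ nor $\Sigma_0^{-1}$ need be sparse, and the matrix to be inverted depends on the target. Unlike the sparse plus low-rank model of Chandrasekaran et al. [2012], our model has no incoherence condition.

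In linear regression, Bradic et al. [2022] showed that a sparse row of the precision matrix can replace sparsity of the coefficients in inference on one coefficient. There the Hessian does not involve the parameter, and the whole vector cannot be estimated consistently. We know of no earlier result for PCA under sparsity of $\Theta_0$ alone.

We borrow several tools:

- the relaxation of d'Aspremont et al. [2007] and Vu et al. [2013];
- iterative hard thresholding with an enlarged support [Blumensath and Davies, 2009; Jain et al., 2014];
- the symmetrization rule of Cai et al. [2011];
- cross-fitting [Chernozhukov et al., 2018];
- for the lower bounds, the Le Cam–Assouad method of Cai and Zhou [2012] and random sparsification as in Achlioptas and McSherry [2007].

### 1.4 Organization of the paper

Section 2 describes the model and a first step estimator. Section 3 contains the methodology and the main results, and Section 4 discusses them. The proofs are in Section 5.

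### 1.5 Notation

For a matrix $A$, we write $A_j$ for its $j$-th column and $\|A\|$ for its operator norm. The norms $\|A\|_1$, $\|A\|_F$ and $\|A\|_\infty$ are entrywise, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. A matrix is $k$-sparse if each row and column has at most $k$ non-zero entries.

We put $\epsilon=\sqrt{\log p/n}$. A sample covariance matrix $\hat\Sigma$ is an average of terms $X^i(X^i)^T$, and $W=\hat\Sigma-\Sigma_0$ is its error. Constants $c,C$ depend only on the parameters $\sigma,\gamma$ below. Since $\beta_0$ is defined up to sign, an estimator is always given the sign that makes its inner product with $\beta_0$ non-negative.

## 2 Preliminaries

### 2.1 Covariance matrices with a sparse inverse Hessian

**Condition 1.** For all unit vectors $x$, $\mathbb E\exp\{(x^TX^1)^2/\sigma^2\}\le2$. The two largest eigenvalues of $\Sigma_0$ differ by at least $\gamma>0$.

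**Condition 2.** The matrix $\Theta_0$ is $d$-sparse.

Condition 1 implies $\gamma\le\Lambda\le\sigma^2$ and $\|\Theta_0\|\le1/\gamma$. The matrix $H_0$ has eigenvalue $2\Lambda$ at $u$, and its other eigenvalues lie in $[\gamma,\Lambda]$. Thus $D_0:=\Theta_0-I/(2\Lambda)$ satisfies
$$D_0u=0,\qquad D_0\succeq2\tau(I-uu^T),\qquad\tau:=1/(4\sigma^2).\tag{1}$$

Conversely, let $\Theta$ be symmetric, with a simple smallest eigenvalue $\kappa>0$ and corresponding unit eigenvector $u$. If its other eigenvalues are at least $2\kappa$, then $\Theta$ is the inverse Hessian of the covariance matrix
$$\Sigma(\Theta):=\Psi(\Theta)-\Theta^{-1},\qquad\Psi(\Theta):=\frac{I+2uu^T}{2\kappa}.\tag{2}$$
The leading eigenpair of $\Sigma(\Theta)$ is $(1/(2\kappa),u)$.

**Example 1.** For each perfect square $m$ there is an 8-regular multigraph on $m$ vertices whose adjacency matrix $A$ has second eigenvalue at most $5\sqrt2$ [Hoory et al., 2006, Section 8]. The matrix $T_m:=25I-3A$ is 9-sparse. It has eigenvalue 1 at the constant vector, and its other eigenvalues lie in $[3,49]$.

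Take $p=m$, any signs $s\in\{\pm1\}^p$, and $\Theta_0=\operatorname{diag}(s)\,T_p\operatorname{diag}(s)$. Then $u=s/\sqrt p$, $\Lambda=1/2$, and the gap is at least $1/49$. The effective rank of $\Sigma_0$ is of order $p$.

Thresholding does not estimate this covariance matrix. Since $T_p^{-1}$ has non-negative entries, $s_is_j(\Sigma_0)_{ij}\le1/p$ for $i\ne j$. So every covariance of modulus above $1/p$ has the sign *opposite* to $u_iu_j$. After thresholding at any level above $1/p$, the quadratic form at $u$ is at most the average eigenvalue of $\Sigma_0$.

### 2.2 Curvature: first step estimator

Put $K=\Lambda I-\Sigma_0$ and $\mathcal F=\{Z\succeq0:\operatorname{tr}Z=1\}$. For $Z\in\mathcal F$ let $\eta(Z)=\|Z-uu^T\|_F\le\sqrt2$. Since $\operatorname{tr}Z^2\le1$,
$$\operatorname{tr}(KZ)\ge\gamma(1-u^TZu)\ge\tfrac\gamma2\,\eta(Z)^2.\tag{3}$$
We start from the standard relaxation
$$Z_0\in\operatorname*{argmax}_{Z\in\mathcal F}\ \operatorname{tr}(\hat\Sigma Z)-\lambda\|Z\|_1.\tag{4}$$
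For dense $u$, the matrix $Z_0$ need not be close to $uu^T$. It nevertheless supplies curvature in all sparse directions.

**Lemma 1.** *If $\lambda\ge\|W\|_\infty$, then every unit vector $x$ satisfies*
$$x^T(K+\gamma Z_0)x\ge\gamma/4-\lambda\|x\|_1^2.$$

## 3 Main results

### 3.1 Methodology and de-biasing

We alternate two steps. The first takes guesses $\ell$ of $\Lambda$ and $Z$ of $uu^T$, and inverts $A=\ell I-\hat\Sigma+2\ell Z$. Put $\varrho=\gamma/(18\sigma^2)$ and $k=d+\lceil d/\varrho^2\rceil$. Let $\mathcal H_k$ keep the $k$ entries of largest modulus of a vector and set the others to zero.

> **Algorithm 1. Nodewise hard thresholding**
>
> **Input:** a symmetric matrix $A$.
>
> 1. For each $j$, start at $x=0$ and repeat $x\leftarrow\mathcal H_k\{x-(Ax-e_j)/(3\sigma^2)\}$ a total of $n$ times. Call the result $\tilde\Theta_j$.
> 2. Let $\hat\Theta_{ij}=\hat\Theta_{ji}$ be whichever of $\tilde\Theta_{ij}$ and $\tilde\Theta_{ji}$ has the smaller modulus.
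>
> **Output:** $\hat\Theta$.

The second step builds a dictionary from $\hat D=\hat\Theta-I/(2\ell)$. Let the $q$ columns of $Q$ be orthonormal eigenvectors of $\hat D$ for all its eigenvalues not exceeding $\tau$. Let $G$ be zero on the range of $Q$ and the inverse of $\hat D$ on the orthogonal complement. With $B=[Q,\,G]$, the new guess is $\hat Z=B\hat YB^T$, where
$$\hat Y\in\operatorname*{argmax}_{Y\succeq0,\ \operatorname{tr}(BYB^T)=1}\ \operatorname{tr}(\hat\Sigma BYB^T)-\lambda\operatorname{pen}(Y).\tag{5}$$
Here $\operatorname{pen}(Y)$ is the sum of the $|Y_{ij}|$ outside the leading $q\times q$ block.

The unknown eigenvalue is handled by a grid search and validation.

> **Algorithm 2. PCA with a sparse inverse Hessian**
>
> **Input:** the data, $d,\sigma,\gamma$, and constants $C_1,C_2$.
>
> 1. From the first half of the data take disjoint batches of sizes $n_t=2^t\lceil C_1d^2\log p\rceil$, $t=0,\dots,\bar t$, with $\bar t$ maximal. Let $\hat\Sigma_t$ be their sample covariance matrices, and let $\lambda_t=C_2\sqrt{\log p/n_t}$. Compute $\hat\Sigma'$ from the second half.
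> 2. Compute $Z_0$ from (4) with $(\hat\Sigma_0,\lambda_0)$.
> 3. For each $\ell\in[\gamma,\sigma^2]\cap(\gamma+n^{-1/2}\mathbb Z)$, do the following for $t=1,\dots,\bar t$. Apply Algorithm 1 to $\ell I-\hat\Sigma_{t-1}+2\ell Z_{t-1}$, and then compute $Z_t$ from (5) with $(\hat\Sigma_t,\lambda_t)$. Let $v_\ell$ be a leading unit eigenvector of $Z_{\bar t}$.
> 4. Let $\hat u$ be the $v_\ell$ that maximizes $v_\ell^T\hat\Sigma'v_\ell$. Let $\hat\ell$ be the maximum, truncated to $[\gamma,\sigma^2]$, and put $\hat\beta=\hat\ell^{1/2}\hat u$.
> 5. Apply Algorithm 1 to $\hat\ell I-\hat\Sigma'+2\hat\beta\hat\beta^T$ to obtain $\hat\Theta$.
>
> **Output:** $\hat u,\hat\beta,\hat\Theta$.

The algorithm solves $O(\sqrt n\log n)$ semidefinite programs of order at most $2p$.

For inference, let $n$ be even and split the data in two. Run Algorithm 2 on one half, compute $\hat\Sigma$ on the other, and form
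$$\hat\beta-\hat\Theta(\|\hat\beta\|_2^2\hat\beta-\hat\Sigma\hat\beta)\qquad\text{and}\qquad\hat u^T\hat\Sigma\hat u.\tag{6}$$
The first expression is the correction of Janková and van de Geer. Exchange the halves, align the signs of the two fits, and average. Call the results $\hat b$ and $\hat\Lambda$.

### 3.2 Theoretical results

We assume Conditions 1 and 2. The first two lemmas are deterministic. In both, $\ell\in[\gamma,\sigma^2]$ and $\varepsilon\ge n^{-1/2}$ satisfy $|\ell-\Lambda|\le\sqrt d\,\varepsilon$ and $d\varepsilon\le c$, for a sufficiently small $c$.

**Lemma 2.** *Suppose that $\|W\|_\infty\le\varepsilon$ and $\|W\Theta_0\|_\infty\le\varepsilon$. Let $Z\in\mathcal F$ satisfy*
$$x^T(K+\gamma Z)x\ge\gamma/5\quad\text{for all unit }x\text{ with }\|x\|_0\le3k.\tag{7}$$
*Then Algorithm 1, applied to $\ell I-\hat\Sigma+2\ell Z$, returns $\hat\Theta=\Theta_0+E+M$, where $E$ and $M$ are symmetric and*
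$$\|E\|\le Cd\varepsilon,\qquad\|M\|_F\le C\eta(Z),\qquad\|Mu\|_1\le C\sqrt d\,\eta(Z).\tag{8}$$

**Lemma 3.** *Suppose that $\hat\Theta$ has a decomposition as in (8). If the sample used in (5) satisfies $\|B^TWB\|_\infty\le\lambda\le\varepsilon$, then*
$$\eta(\hat Z)\le\eta(Z)/4+Cd\varepsilon.$$

The contraction does not require $\eta(Z)$ to be small. This is why no consistent initial estimator is needed.

**Theorem 1.** *There are constants $C_1,C_2,c,C$ such that, if $d\epsilon\le c$, then with probability at least $1-Cp^{-3}$,*
$$\|\hat\beta-\beta_0\|_2\le Cd\sqrt{\frac{\log p}n}.$$
*If also $d^3\log p\le n$, the same bound holds for $\|\hat\Theta-\Theta_0\|$ and for $\|\hat\ell I+2\hat\beta\hat\beta^T-\hat\Theta^{-1}-\Sigma_0\|$.*

So Condition 2 makes the entire covariance matrix estimable in operator norm. In Example 1, the estimator recovers all but a fraction $O(\log p/n)$ of the signs $s_j$, although each loading may be exponentially small in a power of $n$.

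**Theorem 2.** *Suppose that $d\epsilon\le c$ and $d^3\log p\le n$. Let $\hat\Sigma$ be the sample covariance matrix of all the data. With probability at least $1-Cp^{-3}$,*
$$\|\hat b-\beta_0-\Theta_0(\hat\Sigma-\Sigma_0)\beta_0\|_\infty+|\hat\Lambda-\Lambda-u^T(\hat\Sigma-\Sigma_0)u|\le C\,\frac{d^2\log p}n.$$
*Put $\sigma_j^2=\operatorname{var}\{e_j^T\Theta_0X^1(X^1)^T\beta_0\}$ and $\sigma_\Lambda^2=\operatorname{var}\{(u^TX^1)^2\}$. If $d=o(n^{1/4}/\sqrt{\log p})$, then*
$$\sqrt n(\hat b_j-\beta_{0,j})/\sigma_j\rightsquigarrow\mathcal N(0,1),\qquad\sqrt n(\hat\Lambda-\Lambda)/\sigma_\Lambda\rightsquigarrow\mathcal N(0,1),$$
*provided that the variance concerned is bounded away from zero.*

These are the linear terms and variances of Janková and van de Geer, and of PCA in fixed dimension. To estimate the variances, insert $\hat\Theta,\hat\beta,\hat u$ from one half and take sample variances over the other.

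For the lower bounds, let $\mathcal M(d)$ be the set of covariance matrices with $\Lambda\le1$ and gap at least $1/60$ that satisfy Condition 2. The corresponding Gaussian laws satisfy Condition 1 with $\sigma^2=8/3$.

**Theorem 3.** *Let the data be Gaussian and $p\ge n^2$. There is a universal $c>0$ such that, for all large $n$ and any estimators, each event below has probability at least $1/4$ under some $\Sigma_0\in\mathcal M(d)$.*

1. *If $10\le d=o(\sqrt n/\log p)$: the event $\min_\pm\|\hat\beta\pm\beta_0\|_2\ge cd\sqrt{\log p/n}$.*
2. *If $n^{0.2}\le d\le n^{0.28}$: the event $|\hat\Lambda-\Lambda|\ge cd^2\log n/n$.*
3. *If $n^{0.2}\le d\le n^{0.28}$: the event $\min_\pm|\hat b_1\pm\beta_{0,1}|\ge cd^2/n$.*

The classes $\mathcal M(d)$ increase with $d$. Hence, for $p\ge n^2$ polynomial in $n$, the largest eigenvalue can be estimated at the rate $n^{-1/2}$ **if and only if** $d=O(n^{1/4}/\sqrt{\log p})$. For a single loading the threshold is the same up to a factor $\sqrt{\log p}$.

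## 4 Discussion

Sparsity of the inverse Hessian is enough by itself for consistent PCA. Sparsity of the loadings becomes relevant to root-$n$ inference only when $d$ exceeds about $n^{1/4}$.

The phenomenon does not depend on the term $2\beta_0\beta_0^T$ of this particular risk. The first bound of Theorem 1 also holds if the pseudo-inverse $K^+$ is $d$-sparse instead of $\Theta_0$. One replaces $e_j$ by $e_j-Ze_j$ in Algorithm 1 and takes $\hat D=\hat\Theta$. Since $H_0K^+=I-uu^T$, the only new term in the proof of Lemma 2 is $(Z-uu^T)e_j$, and its squared norms sum to $\eta(Z)^2$.

Some questions remain. We have not determined the minimax rate for $\Lambda$ when $d>n^{0.28}$, or the logarithmic factor for a single loading. The tuning constants are chosen for the proofs, and we report no simulations.

## 5 Proofs

### 5.1 Proofs for Section 2: First step estimator

**Proof of Lemma 1.** Comparing $Z_0$ with $xx^T$ in (4) gives $\operatorname{tr}(KZ_0)\le x^TKx+2\lambda\|x\|_1^2$. By (3),
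$$\eta(Z_0)\le\tfrac12+\tfrac12\eta(Z_0)^2\le\tfrac12+(x^TKx+2\lambda\|x\|_1^2)/\gamma.$$
Also,
$$1=x^T(I-uu^T)x+x^Tuu^Tx\le x^TKx/\gamma+x^TZ_0x+\eta(Z_0).$$
Together these give $\gamma/2\le2x^TKx+\gamma x^TZ_0x+2\lambda\|x\|_1^2$, which implies the claim. ∎

### 5.2 Proofs for Section 3.2: Upper bounds

#### 5.2.1 The two steps

**Proof of Lemma 2.** Write $A=K+2\ell Z+(\ell-\Lambda)I-W$. By (7), its principal submatrices of order at most $3k$ have eigenvalues at least $\gamma/5-\sqrt d\varepsilon-3k\varepsilon\ge\gamma/6$. Also $A\preceq3\sigma^2I$.

*Columns.* Fix $j$, and let $\theta=\Theta_0e_j$ have support $S$. Put
$$g=A\theta-e_j=(\ell-\Lambda)(I+2Z)\theta-W\theta+2\Lambda(Z-uu^T)\theta.$$
Given an iterate $x$, let $y=x-(Ax-e_j)/(3\sigma^2)$. Let $J$ be the set of $k$ indices retained by $\mathcal H_k$, and let $L=J\cup S\cup\operatorname{supp}x$. The eigenvalue bounds give
$$\|(y-\theta)_L\|_2\le(1-\varrho)\|x-\theta\|_2+C\|g_L\|_2.$$
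Each entry of $y_{S\setminus J}$ is no larger in modulus than each of the at least $k-d$ entries of $y_{J\setminus S}$. Hence $\|y_{S\setminus J}\|_2\le\varrho\|(y-\theta)_L\|_2$. Since $\mathcal H_k(y)-\theta=(y-\theta)_{J\cup S}-y_{S\setminus J}$,
$$\|\mathcal H_k(y)-\theta\|_2\le(1-\varrho^2)\|x-\theta\|_2+C\|g_L\|_2.$$
After $n$ iterations, $\Delta=\tilde\Theta-\Theta_0$ therefore satisfies
$$\|\Delta_j\|_2\le C\sqrt d\,\varepsilon+C\|(Z-uu^T)\Theta_0e_j\|_2.$$
Split each column in proportion to these two terms. This gives $\Delta=\Delta'+\Delta''$ with $\max_j\|\Delta'_j\|_2\le C\sqrt d\varepsilon$ and $\|\Delta''\|_F\le C\eta(Z)$.

*Symmetrization.* The matrix $\hat\Theta-\Theta_0$ is symmetric and $2k$-sparse. Its $(i,j)$ entry is $\Delta_{ij}$ or $\Delta_{ji}$. Define $E$ and $M$ by making the same choice from $\Delta'$ and $\Delta''$. Both vanish outside the support of $\hat\Theta-\Theta_0$. Then $\|M\|_F^2\le2\|\Delta''\|_F^2$, and
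$$\|Mu\|_1\le\sum_j|u_j|\sqrt{2k}\,\|M_j\|_2\le\sqrt{2k}\,\|M\|_F.$$
Let $F$ have entries $|\Delta'_{ij}|$ on that support and zero elsewhere. Then $|E_{ij}|\le F_{ij}+F_{ji}$. By Cauchy–Schwarz in each row,
$$\|Fx\|_2^2\le2k\sum_{i,j}F_{ij}^2x_j^2\le Cd^2\varepsilon^2\|x\|_2^2.$$
Thus $\|E\|\le2\|F\|\le Cd\varepsilon$. ∎

**Proof of Lemma 3.** Write $\eta=\eta(Z)$ and $\hat\eta=\eta(\hat Z)$. We have $\hat D=D_0+E'+M$ with $\|E'\|\le Cd\varepsilon\le\tau/2$.

By (1), each unit $x\perp u$ in the range of $Q$ satisfies $x^TMx\le\tau-2\tau+\tau/2$. So $M$ has at least $q-1$ eigenvalues not exceeding $-\tau/2$. As $\|M\|_F\le C$, it follows that $q\le C$.

From $I=QQ^T+G\hat D$ and $D_0u=0$ we obtain
$$u=B\binom{Q^Tu}{Mu}+GE'u,\qquad\|GE'u\|_2\le Cd\varepsilon\le\tfrac12.$$
Rescale this coefficient vector to a vector $y$ for which $v=By$ has unit norm. Then $\|v-u\|_2\le Cd\varepsilon$, and by (8),
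$$\operatorname{pen}(yy^T)\le4\big(2\sqrt q\,\|Mu\|_1+\|Mu\|_1^2\big)\le C(\sqrt d\,\eta+d\eta^2).$$

Now compare $\hat Y$ with $yy^T$ in (5). Since $Q^TB=[I,\,0]$, the unpenalized block of $\hat Y-yy^T$ is $Q^T(\hat Z-vv^T)Q$. Hölder's inequality gives
$$\operatorname{tr}(K\hat Z)\le v^TKv+2\lambda\operatorname{pen}(yy^T)+\lambda q\|\hat Z-vv^T\|_F.$$
Here $v^TKv\le\sigma^2\|v-u\|_2^2$, because $Ku=0$. By (3),
$$\hat\eta^2\le C(d^2\varepsilon^2+\sqrt d\,\varepsilon\eta+d\varepsilon\eta^2+\varepsilon\hat\eta).$$
For small $d\varepsilon$, Young's inequality yields $\hat\eta^2\le\eta^2/16+Cd^2\varepsilon^2$. ∎

#### 5.2.2 Rates of convergence

We use Bernstein's inequality [Vershynin, 2018, Section 2.8] in the following form. For a sample of size $n'\ge\log p$ and fixed vectors $x,y$, with probability at least $1-p^{-6}$,
$$|x^TWy|\le C\|x\|_2\|y\|_2\sqrt{\log p/n'}.\tag{9}$$
We apply it at most $Cp^3$ times, always to vectors independent of the sample in $W$.

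**Proof of Theorem 1.** Fix a grid point $\ell_*$ with $|\ell_*-\Lambda|\le n^{-1/2}$, and follow its run. The dictionary at step $t$ is independent of batch $t$, and its columns have norms at most $\max(1,1/\tau)$. For large $C_2$, (9) therefore gives the noise conditions of Lemma 1, and those of Lemmas 2 and 3 with $\varepsilon=\lambda_{t-1}$. Next choose $C_1$ so large that $d\lambda_0$ is sufficiently small.

Lemma 1 gives (7) for $Z_0$. If (7) holds for $Z_{t-1}$, then
$$\eta(Z_t)\le\eta(Z_{t-1})/4+Cd\lambda_t\le1/2.$$
This implies $K+\gamma Z_t\succeq\gamma(I-uu^T+Z_t)\succeq\gamma I/2$, so (7) holds for $Z_t$. Since $\lambda_{t-1}=\sqrt2\lambda_t$ and $n_{\bar t}\ge n/9$,
$$\eta(Z_{\bar t})\le\sqrt2\cdot4^{-\bar t}+Cd\lambda_{\bar t}\le C\sqrt{n_0/n_{\bar t}}+Cd\epsilon\le Cd\epsilon.$$
The matrix $v_{\ell_*}v_{\ell_*}^T$ is a rank-one projection nearest to $Z_{\bar t}$. Hence $\|v_{\ell_*}-u\|_2\le2\eta(Z_{\bar t})\le Cd\epsilon$.

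For a unit vector $v$ and $W'=\hat\Sigma'-\Sigma_0$,
$$v^T\hat\Sigma'v=\Lambda+u^TW'u-v^TKv+(v-u)^TW'(v+u).\tag{10}$$
By (9), the last term is at most $C\epsilon\|v-u\|_2$ in modulus for every candidate $v_\ell$. The choice of $\hat u$ and (3) give
$$\tfrac\gamma2\|\hat u-u\|_2^2\le\hat u^TK\hat u\le Cd^2\epsilon^2+C\epsilon\|\hat u-u\|_2.$$
So $\|\hat u-u\|_2\le Cd\epsilon$, and (10) gives $|\hat\ell-\Lambda|\le C(\epsilon+d^2\epsilon^2)$. The bound for $\hat\beta$ follows.

If $d^3\epsilon^2\le1$, then $|\hat\ell-\Lambda|\le C\sqrt d\,\epsilon$. Lemma 2 with $Z=\hat u\hat u^T$ gives $\|\hat\Theta-\Theta_0\|\le Cd\epsilon$. The last assertion follows from (2) and $\Theta_0\succeq I/(2\sigma^2)$. ∎

#### 5.2.3 Asymptotic normality

**Proof of Theorem 2.** Consider one split and put $h=\hat\beta-\beta_0$. Then
$$\|\hat\beta\|_2^2\hat\beta-\Sigma_0\hat\beta=H_0h+\zeta,\qquad\zeta=2(\beta_0^Th)h+\|h\|_2^2\hat\beta.$$
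The error of the first estimator in (6) is therefore
$$\Theta_0W\beta_0+\big\{(\Theta_0-\hat\Theta)H_0h-\hat\Theta\zeta\big\}+\big\{(\hat\Theta-\Theta_0)W\hat\beta+\Theta_0Wh\big\}.$$
By Theorem 1, the first bracket has Euclidean norm at most $Cd^2\epsilon^2$. By (9), the second has supremum norm at most $Cd\epsilon^2$. The expansion for the eigenvalue is (10) with $v=\hat u$, applied to the independent half. Averaging over the two splits proves the bound.

The summands of the linear terms have bounded fourth moments, so Lyapunov's theorem gives normality. Given the fitted half, the estimated summands also have bounded fourth moments, and they converge in $L_2$ to the true ones. Chebyshev's inequality then shows that the variance estimators are consistent. ∎

### 5.3 Probabilistic bounds for Gaussian mixtures

From here on, constants are universal and $C_*\ge1$ is a sufficiently large one. Let $P_\Sigma=\mathcal N(0,\Sigma)^{\otimes n}$. We write $P\approx P'$ if the total variation distance tends to zero.

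Call a sequence of symmetric matrices *regular* if it is within $o(1)$ in operator norm of matrices that have a simple eigenvalue 1 and all other eigenvalues in $[2.3,49]$. For regular $\Theta$ and large $n$, the matrix $\Sigma(\Theta)$ has spectrum in $[1/20,1]$ and gap at least $1/50$. If $\Theta$ is $d$-sparse and of order at most $p$, we *pad* $\Sigma(\Theta)$ with independent coordinates of variance $1/6$. The result lies in $\mathcal M(d)$.

We use three facts. First, if $\Sigma$ and $\Sigma'$ have spectra in $[1/21,2]$, Pinsker's inequality bounds the total variation distance of $P_\Sigma$ and $P_{\Sigma'}$ by $C\sqrt n\|\Sigma-\Sigma'\|_F$.

Second, let $A,A'$ be i.i.d. symmetric matrices of norm at most $1/2$. Gaussian integration gives
$$1+\chi^2\big(\mathbb EP_{\Sigma^{1/2}(I+A)\Sigma^{1/2}},\,P_\Sigma\big)=\mathbb E\det(I-AA')^{-n/2}.\tag{11}$$
We bound the right side using $-\log\det(I-X)\le\operatorname{tr}X+\|X\|_F^2$ for $\|X\|\le1/2$.

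Third, let $R,R'$ be i.i.d. and bounded, let $\mathcal L$ be linear, and let $t\ge0$. Then
$$\mathbb Ee^{t\langle\mathcal LR,\mathcal LR'\rangle}\le\mathbb Ee^{t'\langle R,R'\rangle}\quad\text{whenever }t'\ge t\|\mathcal L\|^2.\tag{12}$$
Indeed, $\mathbb E\langle\mathcal LR,\mathcal LR'\rangle^i=\|\mathcal L^{\otimes i}\mathbb ER^{\otimes i}\|^2$, so the exponential series compare term by term.

**Lemma 4.** *Let $\Theta$ be regular and $R,R'$ i.i.d. symmetric matrices. Suppose that, uniformly over the values of $R$,*
$$\|R\|_F^2+\|\Psi(\Theta+R)-\Psi(\Theta)\|_F=o(n^{-1/2}).$$
*If $\mathbb Ee^{C_*n\langle R,R'\rangle}\le1+o(1)$, then $\mathbb EP_{\Sigma(\Theta+R)}\approx P_{\Sigma(\Theta)}$.*

*Proof.* By (2), $\Sigma(\Theta+R)$ is within $o(n^{-1/2})$ of $\Sigma(\Theta)+\Theta^{-1}R\Theta^{-1}$ in Frobenius norm. By Pinsker's inequality we may use the latter. Then $A=\mathcal LR$ in (11), with $\|\mathcal L\|\le C$ and $n\|AA'\|_F^2=o(1)$. Apply (12). ∎

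**The random design.** Let $|S|=m$, let $r$ divide $m$, and split $S$ into $r$ equal groups. Give each element of $S$ exactly $r$ slots, so that each group has $m$ slots. Independently for each group, match $m$ columns to its slots uniformly at random. Let $N_{ij}=a>0$ if column $j$ is matched to a slot of $i$, and $N_{ij}=0$ otherwise. Every row and column of $N$ has $r$ non-zero entries. Put
$$z=r^2a^2=\|N\|^2,\qquad f=m^{-1/2}\mathbf 1_S.$$

For the next two lemmas, assume
$$n^{0.1}\le r\le n^{0.28},\qquad r^2\le m\le r^2n^{0.01},\qquad C_*na^2=1+\log(m/r^2).\tag{13}$$
Let $V\supseteq S$ with $|V|\le2m$, and extend $N$ by zero rows. Let $T$ be a regular matrix on $V$ with $Tw=w$, where $w$ is a unit vector that is constant on $S$. Define
$$U=T+\tfrac23zff^T,\qquad\Theta_N=\begin{pmatrix}U+\frac43NN^T&-2N\\-2N^T&3I\end{pmatrix}.$$
This matrix is regular. Since $NN^Tw=z(f^Tw)f$, it has eigenvalue 1 at $(w,N^Tw)$, whose squared norm is $\nu=1+z(f^Tw)^2$. Block inversion gives
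$$\Sigma(\Theta_N)=\begin{pmatrix}\Sigma_V&G_1N\\N^TG_1&\frac16I+N^TG_2N\end{pmatrix},\qquad\Sigma_V=\frac I2+\frac{ww^T}\nu-U^{-1},\tag{14}$$
where $G_i=ww^T/\nu-(2/3)^iU^{-1}$. The block $\Sigma_V$ does not depend on $N$.

We now hide the $m$ new coordinates. Take $m$ disjoint blocks of $\lfloor(p-|V|)/m\rfloor$ positions outside $V$. Put coordinate $j$ at a uniform position in block $j$, independently over $j$, and pad the rest. Call the result $\Sigma_N$, and let $\Sigma_*=\operatorname{diag}(\Sigma_V,I/6)$.

**Lemma 5.** *Under (13) and $p\ge n^2$, we have $\mathbb EP_{\Sigma_N}\approx P_{\Sigma_*}$.*

*Proof.* Insert zero columns in $N$ at the unused positions. By (14), the matrix $A$ in (11) is $L^TFL$, where
$$L=\operatorname{diag}(I,N),\qquad F=\begin{pmatrix}0&F_1\\F_1^T&6G_2\end{pmatrix},\qquad F_1=\sqrt6\,\Sigma_V^{-1/2}G_1.$$
The matrix $F$ is non-random and bounded in norm. With $\Gamma=NN'^T$, we have $\det(I-AA')=\det(I-X)$ for
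$$X=F\operatorname{diag}(I,\Gamma)\,F\operatorname{diag}(I,\Gamma^T).$$
Multiplying out shows that $\|X\|\le Cz=o(1)$, that $\|X\|_F\le C\|\Gamma\|_F$, and that $\operatorname{tr}X\le2\langle F_1N,F_1N'\rangle+C\|\Gamma\|_F^2$.

Let $O$ be the set of columns placed at the same position in both draws. Then $\Gamma=N_O(N'_O)^T$, so $n\|\Gamma\|_F^2\le nzra^2|O|=o(1)|O|$. By (12),
$$\mathbb E\{\det(I-AA')^{-n/2}\mid O\}\le e^{|O|}\,\mathbb Ee^{C_*n\langle N_O,N'_O\rangle}.$$
Within one group, any $i$ given columns have the same rows in both designs with probability at most $r^i(m-i)!/m!\le(er/m)^i$. Expanding the product over columns in each group gives
$$\mathbb Ee^{C_*n\langle N_O,N'_O\rangle}\le\big(1+e^{C_*na^2}er/m\big)^{r|O|}\le e^{e^2|O|}.$$
Finally, $|O|$ is binomial with mean $O(m^2/p)=o(1)$, so $\mathbb Ee^{C|O|}\to1$. ∎

The matrix $\Theta_N$ is not yet sparse enough, because of the terms $ff^T$ and $NN^T$. Call a matrix *nearly sparse* if it is an $O(r)$-sparse matrix plus a symmetric matrix $\Pi$ that is supported on $S\times S$ and has row $\ell_1$-norms $O(z)$. If $T$ is $O(r)$-sparse, then $\Theta_N$ is nearly sparse.

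**Lemma 6.** *Assume (13). Let $\Theta$ be regular, nearly sparse and of order at most $3m$. Suppose that the eigenvector $u$ of its smallest eigenvalue is constant on $S$. Then there is a random symmetric $R$ such that:*

- *$\Theta+R$ is regular and $O(r)$-sparse;*
- *the largest eigenvalues and the loadings vectors of $\Sigma(\Theta+R)$ and $\Sigma(\Theta)$ differ by $o(z)$;*
- *$\mathbb EP_{\Sigma(\Theta+R)}\approx P_{\Sigma(\Theta)}$.*

*Proof.* Put $\omega=z/r$. Round each $\Pi_{ij}$, $i\le j$, independently and without bias to an adjacent multiple of $\omega$. Let $R$ be the symmetric matrix of rounding errors. A rounded entry is non-zero with probability at most $|\Pi_{ij}|/\omega$, and $\mathbb ER_{ij}^2\le\omega|\Pi_{ij}|$. Since $u_i^2\le1/m$ on $S$,
$$\mathbb E\|R\|_F^2\le Cm\omega z,\qquad\mathbb E\|Ru\|_2^2\le C\omega z,\qquad\mathbb E(u^TRu)^2\le C\omega z/m.$$
Let $v=\omega z\log n$. By the Markov and Chernoff inequalities, with probability tending to one $\Pi+R$ is $O(r)$-sparse and
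$$\|R\|_F^2\le mv,\qquad\|Ru\|_2^2\le v,\qquad(u^TRu)^2\le v/m.$$
Condition $R$ on this event. From (13),
$$\sqrt v=o(z),\qquad\sqrt v+mv=o(n^{-1/2}),\qquad n^2\omega^2mv\le n^{-0.03}\log^5n.$$

Let $(\kappa,u)$ and $(\kappa',u')$ be the smallest eigenpairs of $\Theta$ and $\Theta+R$. The identity $(\Theta+R-\kappa I)u=Ru$ and the spectral gap give $\|u'-u\|_2\le C\sqrt v$. Taking the inner product of that identity with $u'$ gives $|\kappa'-\kappa|\le C(\sqrt{v/m}+v)$. This proves the second assertion, and also
$$\|\Psi(\Theta+R)-\Psi(\Theta)\|_F\le C(\sqrt v+\sqrt m\,v)=o(n^{-1/2}).$$
For fixed $R'$, apply Hoeffding's lemma to the unconditioned $R$ and divide by the probability of the conditioning event. This yields
$$\mathbb Ee^{C_*n\langle R,R'\rangle}\le(1+o(1))e^{Cn^2\omega^2mv}=1+o(1).$$
Lemma 4 completes the proof. ∎

### 5.4 Proofs for Section 3.2: Lower bounds

**Proof of Theorem 3, part 1.** Let $r=d-9$ and $36C_*na^2=\log p$, so that $ra\to0$. Let $m$ be the largest number of the form $(rh)^2$, with $h$ an integer, such that $2m\le p$. Then $m\ge p/8$.

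Draw the random design $N$ and, independently, a uniform $\xi\in\{0,1\}^m$. With $N_\xi=N\operatorname{diag}(\xi)$ and $T_m$ from Example 1, put
$$\Theta=\begin{pmatrix}T_m+2\operatorname{diag}(N_\xi N_\xi^T\mathbf 1)&-2N_\xi\\-2N_\xi^T&3I\end{pmatrix}.$$
This matrix is regular and $d$-sparse, and it has eigenvalue 1 at $(f,\,ra\,\xi/\sqrt m)$. So the loading with index $m+j$ is zero if $\xi_j=0$, and at least $ra/(2\sqrt m)$ if $\xi_j=1$.

Fix $j$. Condition on the other bits, and on the slots of those other columns whose bit is 1. With probability tending to one, at least $m/4$ slots remain in each group. The support $J$ of column $j$ then has one point in each group, chosen independently with point probabilities at most $4r/m$.

Changing $\xi_j$ from 0 to 1 adds to $\Theta$ the matrix
$$R=-2a(\mathbf 1_Je_{m+j}^T+e_{m+j}\mathbf 1_J^T)+2ra^2\operatorname{diag}(\mathbf 1_J).$$
Here $\|R\|_F^2\le9ra^2=o(n^{-1/2})$, and $\Psi$ changes by $O(ra/\sqrt m)=o(n^{-1/2})$. Moreover $\langle R,R'\rangle\le9a^2|J\cap J'|$, so
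$$\mathbb Ee^{C_*n\langle R,R'\rangle}\le(1+4rp^{1/4}/m)^r\le\exp(32r^2p^{-3/4})\to1.$$
By Lemma 4, any guess of $\xi_j$ is wrong with probability at least $1/2-o(1)$. Hence any guess of $\xi$ has at least $m/4$ errors with probability at least $1/3-o(1)$.

Now guess $\xi_j=1$ when $|\hat\beta_{m+j}|>ra/(4\sqrt m)$. Each error contributes at least $r^2a^2/(16m)$ to the squared loss. So $m/4$ errors force a loss of at least $ra/8$. ∎

**Proof of Theorem 3, part 2.** Take $r=\lfloor d/C\rfloor$ for a large $C$, let $m=(r\lfloor n^{0.005}\rfloor)^2$, and choose $a$ by (13). Then $z\asymp d^2\log n/n$. In (14), use $V=S$, $T=T_m$ and $w=f$.

Every $\Sigma_N$ has largest eigenvalue $1/2$. That of $\Sigma_V$ is $1/2-\delta$, where
$$\delta=\frac1{1+2z/3}-\frac1{1+z}\sim\frac z3.$$
The inverse Hessian of $\Sigma_V$ is
$$\Theta_V=T(I-\delta T)^{-1}+\Big(\frac1{1-2\delta}-\frac1{1-\delta}\Big)ff^T.$$
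It is regular. It is also nearly sparse, by the Neumann series, since the rows of $T$ have $\ell_1$-norm at most 49.

Apply Lemma 6 to $\Theta_V$ and to every $\Theta_N$, and pad as before. This gives two priors on $\mathcal M(d)$. By Lemmas 5 and 6, the total variation distance between their mixtures tends to zero. Their largest eigenvalues are separated by at least $z/4$. Le Cam's two-point argument gives the claim. ∎

**Proof of Theorem 3, part 3.** We repeat the last argument with $m=r^2$, so that $z\asymp d^2/n$. It suffices to find an $O(r)$-sparse $T$ for which $\Theta_V$ is nearly sparse and the first loadings of $\Sigma_V$ and $\Sigma_N$ differ by order $z$.

*A family of matrices.* Let $V$ consist of a root (coordinate 1), $r$ hubs, and an $r\times r$ grid $S$. Hub $i$ is attached to row $i$ of the grid. Decompose $\mathbb R^V$ into four orthogonal parts:

1. the span of $e_1,g,f$, where $g$ is the normalized indicator of the hubs;
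2. vectors with value $x_i$ at hub $i$ and $y_i/\sqrt r$ on row $i$, where $x,y\perp\mathbf 1$;
3. vectors on $S$ that are constant on columns and sum to zero;
4. vectors on $S$ with zero row and column sums.

Let $[\mathsf A,\mathsf B,c_1,c_2]$ act on these parts as a symmetric $3\times3$ matrix $\mathsf A$, a symmetric $2\times2$ matrix $\mathsf B$ applied to $(x,y)$, and scalars $c_1,c_2$. Its root–grid block is $\mathsf A_{13}f^T$. Up to $O(r)$-sparse matrices, its hub–grid block is $(\mathsf A_{23}-\mathsf B_{12})gf^T$ and its grid block is $(\mathsf A_{33}-\mathsf B_{22}-c_1+c_2)ff^T$. The remaining block has order $r+1$.

Take $T=[\mathsf A,\mathsf B,3,5]$ with
$$\mathsf A=\begin{pmatrix}1+\alpha&-\alpha&0\\-\alpha&2+\alpha&-1\\0&-1&2\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}b&-1\\-1&4\end{pmatrix}.$$
This matrix is $O(r)$-sparse and fixes $w=(e_1+g+f)/\sqrt3$. At $(\alpha,b)=(3,4)$ its eigenvalues are $1$, $5\pm\sqrt7$, $3$ and $5$, and the first is simple. So $T$ is regular if $(\alpha,b)\to(3,4)$.

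*Choice of $\alpha$ and $b$.* Put $t=z/9$. On the first subspace,
$$\Sigma_V=\tfrac12I+\frac{ww^T}{1+3t}-(\mathsf A+6tff^T)^{-1}.$$
Let $(1/2-\delta,u)$ be the leading eigenpair of this $3\times3$ matrix, and let $\tilde{\mathsf A}$ be its inverse Hessian. These are smooth in $(t,\alpha)$. With $\phi(x)=x/(1-\delta x)$,
$$\Theta_V=[\tilde{\mathsf A},\phi(\mathsf B),\phi(3),\phi(5)].$$
At $t=0$, the derivative in $t$ of the $3\times3$ covariance matrix is $\dot\Sigma=-3ww^T+6\mathsf A^{-1}ff^T\mathsf A^{-1}$. First-order perturbation gives
$$\dot\delta=-w^T\dot\Sigma w=1,\qquad\dot u=(\mathsf A-ww^T)\dot\Sigma w=2\sqrt3f-2w.$$
The Hessian has derivative $\dot H=-(I+2ww^T)+\dot uw^T+w\dot u^T-\dot\Sigma$. Therefore
$$\partial_t\tilde{\mathsf A}=-\mathsf A\dot H\mathsf A=\mathsf A^2+3ww^T+6ff^T-2\sqrt3(\mathsf Afw^T+wf^T\mathsf A).$$
The last column of this matrix is $(\alpha-3,\,-5-\alpha,\,4)^T$.

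The smooth function $\tilde{\mathsf A}_{13}/t$ thus equals $\alpha-3$ at $t=0$. The implicit function theorem gives $\alpha=3+O(t)$ with $\tilde{\mathsf A}_{13}=0$. For this choice, $\tilde{\mathsf A}_{23}=-1-8t+O(t^2)$ and $\delta=t+O(t^2)$. Since
$$\phi(\mathsf B)_{12}=-\frac1{(1-\delta b)(1-4\delta)-\delta^2},$$
the equation $\phi(\mathsf B)_{12}=\tilde{\mathsf A}_{23}$ has a solution $b=4+O(t)$. The coefficient of $ff^T$ in the grid block of $\Theta_V$ is $O(t)$. So $\Theta_V$ is regular and nearly sparse, and $u$ is constant on $S$.

*Separation.* The first loading of $\Sigma_V$ is $6^{-1/2}\{1-3t+O(t^2)\}$. That of every $\Sigma_N$ is $6^{-1/2}(1+3t)^{-1/2}$. They differ by order $z$, and Lemmas 5 and 6 finish the proof as in part 2. ∎
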